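# Exact Aggregate Noise over Fixed-Length Uplinks – a Four-Client Threshold for Privacy-Adaptable Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Communication-Efficient and Privacy-Adaptable Mechanism (CEPAM) makes the quantization error in federated learning follow a prescribed privacy noise, using an independent seed for each client. Its messages have finite expected length but no worst-case bound. We determine how adaptable the aggregate noise of any mechanism in this setting can be when messages have a fixed length. Under a regularity condition, $K\ge2$ clients can produce a noise density exactly if and only if its characteristic function lies in $L^{2/K}$. In particular, exact Laplace noise is possible with three clients and impossible with four. We also find the optimal message length for scalar Laplace noise within total variation distance $\eta$, up to an additive term independent of $\eta$. It is constant for $K\le3$, $\log\log(1/\eta)$ for $K=4$, and $(\frac12-\frac2K)\log(1/\eta)$ for $K\ge5$.

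## I. Introduction and Motivation

In federated learning (FL), a server needs the sum of the updates of $K$ clients. The updates must be compressed, and the released sum must be perturbed to protect privacy. CEPAM [1], [2] does both with the layered rejection-sampled universal quantizer [3], whose error has a prescribed law. Its design goals include finite communication, validity for every source, and freedom in the choice of noise. The server is trusted, and it shares an independent source of randomness with each client.

Two aspects of CEPAM invite improvement. First, its random step size can be arbitrarily small, so its messages do not fit in a packet of any fixed size. Second, CEPAM-Laplace perturbs every client's update with a full Laplace variable. The sum therefore carries $K$ such variables, whereas the central Laplace mechanism needs one. We ask how far the two aspects can be improved together.

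For a single client, layered quantizers give exact unimodal noise [4]. Hegazy, Leluc, Li and Dieuleveut [5], building on [6], obtain Gaussian and Laplace noise with fixed-length messages. Their paper is the closest earlier work. It also treats exact aggregate noise, either by dividing the noise among the clients or by using randomness common to all of them. Division gives fixed-length Gaussian aggregation for every $K$. For a general target, the costs in [5] are expected lengths. The lower bounds in [3], [4] concern one client.

A second related subject is the simulation of multiple-access channels with pairwise shared randomness. Kurri et al. [7] give rate regions for finite alphabets and show that randomness shared between encoders can help. Nema, Sreekumar and Berta [8] study the one-shot problem with two senders. To our knowledge, earlier work neither decides which aggregate noises admit fixed-length messages nor finds the cost of approximating the others.

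Our results allow arbitrary encoders and an arbitrary randomized decoder.

1. A regular noise density $f$ can be produced exactly with fixed-length messages by $K\ge2$ clients if and only if $\int|\hat f|^{2/K}<\infty$ (Theorem 10).
2. The $K$ Laplace variables of CEPAM-Laplace can therefore be reduced to $\lfloor K/4\rfloor+1$, and to no fewer. The central Laplace mechanism is attainable exactly when $K\le3$ (Corollary 11).
3. For every $K$, we determine the optimal fixed length for approximate scalar Laplace noise up to an additive constant (Theorem 12). With four clients it is $\log\log(1/\eta)$ bits, compared with $\frac12\log(1/\eta)$ for dithered quantization followed by added noise.

The lower bound uses a Fourier argument of the kind found in the analysis of leakage-resilient secret sharing [9]. Most of the work lies in showing that it is attained. For this we use quadratic-phase sequences [10], and we adapt the method of randomizing, truncating and iterating due to de Leeuw, Kahane and Katznelson [11].

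Section II gives the model. Section III develops the components of the mechanisms, and Section IV establishes their optimality. Section V concludes. The longer proofs are in the appendices.

## II. System Model and Preliminaries

### Notations

Logarithms have base 2, $\mu$ is Lebesgue measure, and $|\nu|$ is the mass of a nonnegative measure or density $\nu$. The Fourier transform is $\hat f(t)=\int f(z)e^{-\mathrm i t\cdot z}dz$. Let $U_\ell$ be the uniform density on $\mathcal Q_\ell=[-\ell/2,\ell/2)^m$, and let $\mathrm{Lap}_b(z)=e^{-|z|/b}/(2b)$.

On the torus $\mathbb T_\ell^m=\mathbb R^m/\ell\mathbb Z^m$, densities and convolutions refer to the uniform probability measure. We write $\hat g[\xi]$ for the Fourier coefficient of $g$ at $e_\xi(z)=e^{2\pi\mathrm i\xi\cdot z/\ell}$, where $\xi\in\mathbb Z^m$. Functions on the torus are identified with periodic functions on $\mathbb R^m$. The sum of the $\ell\mathbb Z^m$-translates of a function $u$ is denoted by $u^{\mathrm{per}}$.

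The positive constants $c,C$ depend only on $K$ and may change between occurrences. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may also depend on the clipping threshold and the noise scale.

### A. Dithered Quantizers

The subtractive dithered quantizer (SDQ) with step $h$ uses a shared dither $V\sim U_h$. It maps $x\in[-\gamma,\gamma]$ to the integer $a$ nearest to $(x-V)/h$. For every $x$, the error $ha+V-x$ has density $U_h$ [12]. Given $V$, the integer $a$ takes at most $2\gamma/h+2$ values. When all $K$ clients use SDQ, the error of the sum has density
$$P_h:=U_h^{*K},$$
supported in $[-Kh/2,Kh/2]$ in each coordinate.

We also use the shifted layered quantizer [5, Definition 5 and Proposition 2]. For every $b>0$, it gives one client with input in $[-\gamma,\gamma]$ an error with density exactly $\mathrm{Lap}_b$, using at most $2+\gamma/(b\ln2)$ messages.

### B. Differential Privacy

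Adding independent $\mathrm{Lap}_b$ variables to a query with $\ell_1$-sensitivity $\Delta$ gives $(\Delta/b)$-differential privacy (DP) [13]. By the triangle inequality, noise with density proportional to $e^{-\|z\|_2/b}$ does the same for $\ell_2$-sensitivity $\Delta$. Adding further independent noise preserves these guarantees.

### C. Problem Setting

We consider one FL round. Client $k$ holds a clipped update
$$x_k\in\mathcal X:=\{x\in\mathbb R^m:\|x\|_2\le\gamma\}.$$
It shares a seed $S_k$ with the server. As in [1], the seeds are independent of one another and of the inputs. We work with the sum of the updates, since averaging only rescales the noise.

**Definition 1.** In a *scheme with $N$ messages*, client $k$ computes $M_k\in\{1,\dots,N\}$ from $(x_k,S_k)$. The server computes $Y\in\mathbb R^m$ from all messages and seeds. Every party may use private randomness. For a density $f$ and $\eta\ge0$, let $N_K(f,\eta)$ be the least $N$ for which some scheme satisfies
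$$d_{\mathrm{TV}}\Big(\mathrm{Law}\Big(Y-\sum_kx_k\Big),\,f\Big)\le\eta\qquad\text{for all }x_1,\dots,x_K\in\mathcal X.$$
Set $N_K(f,\eta)=\infty$ if there is no such $N$.

The optimal fixed length is $\lceil\log N_K(f,\eta)\rceil$ bits per client. It is nondecreasing in $K$, because the server can simulate an extra client with input zero.

## III. Fixed-Length Mechanisms for FL

Our mechanisms are assembled from subroutines that are allowed to fail. The subroutines supply the nonsmooth part of the target density, together with a broad background. When they fail, a conventional quantizer supplies the rest of the density, so the complete mechanism never fails.

### A. Combining Subroutines

**Definition 2.** A nonnegative measure $\nu$ on $\mathbb R^m$ or $\mathbb T_\ell^m$ is *$N$-realizable* if some scheme with at most $N$ messages, in which the server may declare failure, satisfies
$$\mathbb P\Big(\text{no failure},\ Y-\sum_kx_k\in A\Big)=\nu(A)$$
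for all inputs and all measurable $A$. On the torus, the output and the error are taken modulo $\ell$. We say *realizable* if this holds for some finite $N$.

**Lemma 3.** The following rules hold.

- **(a)** If $\nu$ is $N$-realizable and $w\ge0$ has mass at most 1, then $\nu*w$ is $N$-realizable. In particular, so is $t\nu$ for $0\le t\le1$.
- **(b)** If each $\nu_j$ is $N$-realizable, $q_j\ge0$ and $\sum_jq_j\le1$, then $\sum_jq_j^K\nu_j$ is $N$-realizable.
- **(c)** If $\nu$ is $N$-realizable and the probability measure $\nu'$ is $N'$-realizable, then $\nu+(1-|\nu|)\nu'$ is $NN'$-realizable.
- **(d)** If $\nu$ on $\mathbb R^m$ is $N$-realizable and the density $\tau$ on $\mathbb T_\ell^m$ is $N'$-realizable, then the density $(\nu*U_\ell)\,\tau$ on $\mathbb R^m$ is $NN'$-realizable.

*Proof.* For (a), the server fails with probability $1-|w|$ and otherwise adds independent noise with law $w/|w|$.

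For (b), each client uses its own seed to select scheme $j$ with probability $q_j$. The server decodes if all clients selected the same scheme, and fails otherwise.

For (c), run both schemes independently and use the second when the first fails.

For (d), run both schemes independently and fail if either fails. Given their outputs $Y$ and $Y'$, return the representative of $Y'$ in $Y+\mathcal Q_\ell$. If the first error is $e$, the final error has density $U_\ell(z-e)\tau(z)$. Integrating over $e$ with respect to $\nu$ proves the claim. ∎

### B. Shaping the Noise with Two Bits

The next lemma is stated for inputs in a compact abelian group $G$, which will be a torus or a finite cyclic group.

**Lemma 4.** Let $H_1,\dots,H_K$ be closed subgroups of $G$, each of index at most $N$, with $H_1+\dots+H_K=G$. Let $\sigma_k$ and $\sigma$ be the uniform probability measures on $H_k$ and $G$. Let $F_k:H_k\to\mathbb C$ be continuous with $|F_k|\le1$. There is a scheme with $4N$ messages for summing inputs $a_k\in G$ whose error measure, for all inputs, is
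$$\tfrac12\Big(\sigma+2^{-K}\operatorname{Re}\big[(F_1\sigma_1)*\dots*(F_K\sigma_K)\big]\Big).\tag{1}$$

*Proof.* The scheme has three stages.

*1. Initialization:* Client $k$ and the server draw $V_k\sim\sigma_k$ from their seed. They fix a representative of each coset of $H_k$.

*2. Encoding at Client:* Client $k$ sends the coset $a_k+H_k$. Let $y_k$ be its representative plus $V_k$. Then $D_k=y_k-a_k$ has law $\sigma_k$ and is known to the client. The client also sends a random $\zeta_k\in\{\pm1,\pm\mathrm i\}$ with conditional mean $F_k(D_k)/2$. This is possible because the convex hull of the four symbols contains the disc of radius $1/2$.

*3. Decoding at Server:* The server outputs $\sum_ky_k$ with probability $\frac12(1+\operatorname{Re}\prod_k\zeta_k)$, and fails otherwise.

Given $D_1,\dots,D_K$, the error is $\sum_kD_k$, and the probability of an output is $\frac12(1+2^{-K}\operatorname{Re}\prod_kF_k(D_k))$. This gives (1). ∎

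To apply Lemma 4, we must write the desired perturbation as a convolution of bounded functions. The theorem in [11] gives a continuous function whose Fourier coefficients dominate a given square-summable sequence. Here the product of $K$ coefficients must take a prescribed value exactly. The following lemma achieves this and is proved in Appendix A.

**Lemma 5.** Let $K\ge2$, and let $g$ be continuous on $\mathbb T_\ell^m$ with $\sum_\xi|\hat g[\xi]|^{2/K}<\infty$. There are continuous complex functions $F_1,\dots,F_K$ with
$$F_1*\dots*F_K=g,\qquad \|F_k\|_\infty\le C\Big(\sum_\xi|\hat g[\xi]|^{2/K}\Big)^{1/2}.$$

**Proposition 6.** For $K\ge2$ there is $c_*>0$, depending only on $K$, with the following property. If $v$ is real and continuous on $\mathbb T_\ell^m$ and $\sum_\xi|\hat v[\xi]|^{2/K}\le c_*$, then $(1+v)/2$ is $4$-realizable.

*Proof.* Apply Lemma 5 to $g=2^Kv$. For small $c_*$, the factors are bounded by 1. Now use Lemma 4 with every $H_k=\mathbb T_\ell^m$. ∎

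### C. Producing a Narrow Peak

With longer messages, the clients can place a narrow peak on a broad background. They form groups of two or three, and each group works in a different subgroup of a cyclic group. The details are in Appendix B.

**Proposition 7.** Let $m=1$, $K\ge4$ and $d=\lfloor K/2\rfloor$. Suppose that
$$0<h\le h_0\le\frac1{4K},\qquad 1\le n\le h^{-(1-1/d)}.$$
There are $L\in[1,C]$ and $\rho\ge c(nh)^{K/2}$ such that each of the two densities
$$\nu_\pm=\tfrac12\big(P_{h_0}*U_L\pm\rho P_h\big)\tag{2}$$
is realizable with at most $Cn(2\gamma/h_0+2)$ messages.

## IV. Performance Analysis

We first bound the message length of every scheme from below. We then show that the bound is sharp for both exact and approximate noise.

### A. Lower Bound

**Theorem 8.** For every density $f$ on $\mathbb R^m$, every $K\ge1$ and every $\eta\ge0$,
$$N_K(f,\eta)\ \ge\ \frac{\mu(\mathcal X)}{(2\pi)^m}\int_{\mathbb R^m}\big(|\hat f(t)|-2\eta\big)_+^{2/K}\,dt.\tag{3}$$

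*Proof.* Take a scheme with $N$ messages and accuracy $\eta$. Let the inputs $X_k$ be independent and uniform on $\mathcal X$. Put $O_k=(M_k,S_k)$ and
$$\alpha_k(t)=\mathbb E\,\big|\mathbb E[e^{\mathrm it\cdot X_k}\mid O_k]\big|.$$
The pairs $(X_k,O_k)$ are independent, and $Y$ is generated from $O_1,\dots,O_K$. Given $O_1,\dots,O_K$, the variables $X_1,\dots,X_K,Y$ are therefore independent, and the law of $X_k$ depends only on $O_k$. Hence
$$|\hat f(t)|-2\eta\ \le\ \big|\mathbb E\,e^{-\mathrm it\cdot(Y-\sum_kX_k)}\big|\ \le\ \prod_k\alpha_k(t).\tag{4}$$

Fix the seed of client $k$, and let $p_i(x)\in[0,1]$ be the probability that it sends message $i$ on input $x\in\mathcal X$. This message has probability $\int p_i/\mu(\mathcal X)$. Given the message, $X_k$ has density $p_i/\int p_i$. Omitting messages of probability zero, Jensen's inequality and Plancherel's theorem give
$$\int\alpha_k^2\ \le\ (2\pi)^m\,\mathbb E_{S_k}\sum_i\frac{\int p_i}{\mu(\mathcal X)}\cdot\frac{\int p_i^2}{(\int p_i)^2}\ \le\ \frac{(2\pi)^mN}{\mu(\mathcal X)}.$$
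By Hölder's inequality, $\int\prod_k\alpha_k^{2/K}\le\prod_k(\int\alpha_k^2)^{1/K}$. Together with (4), this proves (3). ∎

### B. Exact Noise

**Definition 9.** A density $f$ on $\mathbb R^m$ is *regular* if it is positive and continuous, and if outside some closed ball it is infinitely differentiable with $\partial^\beta f/f$ bounded for each multi-index $\beta$.

No smoothness is required inside the ball.

**Theorem 10.** Let $K\ge2$ and let $f$ be regular. Then
$$N_K(f,0)<\infty\quad\Longleftrightarrow\quad\int_{\mathbb R^m}|\hat f(t)|^{2/K}dt<\infty.$$

Necessity follows from Theorem 8. Sufficiency is proved in Appendix C.

**Corollary 11.** Fix $\gamma,b>0$. Exact aggregation with fixed-length messages has the following thresholds.

- **(a)** In any dimension, let the noise have independent coordinates, each a sum of $r$ independent $\mathrm{Lap}_b$ variables. It is attainable if and only if $K<4r$. In particular, Laplace noise is attainable if and only if $K\le3$.
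- **(b)** For $m\ge2$, noise with density proportional to $e^{-\|z\|_2/b}$ is attainable if and only if $K\le2$.
- **(c)** Scalar logistic noise and multivariate $t$ noise are attainable for every $K$.

*Proof.* By monotonicity we may assume $K\ge2$.

In (a), the scalar density is $e^{-|z|/b}$ times a polynomial in $|z|$ with positive coefficients, so it is regular. Its transform $(1+b^2t^2)^{-r}$ lies in $L^{2/K}$ exactly when $K<4r$. In that case, apply Theorem 10 independently to each coordinate. Otherwise, the integral in (3) diverges at $\eta=0$.

In (b), the density is regular and has transform $(1+b^2\|t\|_2^2)^{-(m+1)/2}$. This lies in $L^{2/K}$ exactly when $K<2+2/m$.

In (c), the densities are regular and smooth, and all their derivatives are integrable. Their transforms decay faster than every power. ∎

A public coin with finitely many values does not change these thresholds. Each client could send its message for every value of the coin, and the server could toss the coin privately.

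### C. Approximate Laplace Noise

**Theorem 12.** Let $m=1$, and fix $K,\gamma,b$. As $\eta\to0$,
$$\log N_K(\mathrm{Lap}_b,\eta)=\begin{cases}O(1),&K\le3,\\[2pt] \log\log\dfrac1\eta+O(1),&K=4,\\[6pt] \Big(\dfrac12-\dfrac2K\Big)\log\dfrac1\eta+O(1),&K\ge5.\end{cases}$$
The upper bounds are attained by schemes whose error law is the same for all inputs and equals $\mathrm{Lap}_b$ convolved with a symmetric, compactly supported probability measure.

The proof is in Appendix D. By the last assertion, the released sum is unbiased and keeps the pure DP guarantee of the Laplace mechanism.

Quantizers whose cells are intervals cannot attain these lengths when $K\ge3$, however their step sizes are randomized. In the proof of Theorem 8, an interval cell of length $l$ has probability $l/(2\gamma)$, and its conditional characteristic function has modulus at most $2/(l|t|)$. Thus $\alpha_k(t)\le N/(\gamma|t|)$. Taking $t=b^{-1}(8\eta)^{-1/2}$ in (4) gives
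$$\log N\ge\Big(\frac12-\frac1K\Big)\log\frac1\eta-O(1).$$
With four clients, these messages are exponentially longer than the optimal ones.

## V. Conclusion and Discussion

With independent seeds and fixed-length messages, the attainable regular noise laws are determined by one integrability condition, which becomes stricter as clients are added. For Laplace noise it fails at four clients, and Theorem 12 gives the optimal cost of approximation from that point on. The obstruction concerns the exact law of the noise. Pure DP remains attainable for every $K$.

Like CEPAM, our constructions use ideal real-valued randomness. Their privacy guarantee concerns an observer of the released sum. We have not analyzed the view of a client who also knows its own seed, although the lower bound applies whatever further privacy requirements are imposed. We have also not optimized the dependence on $K$. For $K\ge5$ and fixed $m>1$, applying Theorem 12 to each coordinate gives the correct order $\Theta(\log(1/\eta))$, but does not determine the leading constant.

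## Appendix A: Proof of Lemma 5

The case $g=0$ is trivial. Otherwise, rescale so that $\sum_\xi|\hat g[\xi]|^{2/K}=1$.

In this appendix, $|\cdot|$ is the maximum norm on $\mathbb C^K$. For a sequence $z=(z_\xi)$ in $\mathbb C^K$, put $\|z\|=(\sum_\xi|z_\xi|^2)^{1/2}$. For a $\mathbb C^K$-valued function $F$, Parseval's identity gives $\|\hat F\|\le\sqrt K\|F\|_{L^2}$. Define
$$\mathcal V_\xi=\{u\in\mathbb C^K:u_1\cdots u_K=\hat g[\xi]\},$$
and call $z$ *admissible* if $z_\xi\in\mathcal V_\xi$ for every $\xi$. We need a continuous $F$ with $\|F\|_\infty\le C$ and $\hat F$ admissible.

**Step 1: Moving the mean while keeping the product.** Let $u\in\mathcal V_\xi$, $r\in\mathbb C^K$ and $A=|u|+|r|$. We claim that there is a random $u'\in\mathcal V_\xi$ with
$$\mathbb Eu'=u-r,\qquad|u'-u|\le CA,\qquad\mathbb E|u'-u|^2\le CA|r|.\tag{5}$$

We may assume $r\ne0$. Note that $|\hat g[\xi]|\le A^K$. For every $k$ and every unit complex number $\omega$, the set $\mathcal V_\xi$ therefore contains a point $y$ with $y_k=3KA\omega$ and all other coordinates of modulus at most $A$.

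Given $\theta\in\mathbb C^K$, choose $k$ to maximize $|\theta_k|$, and choose $\omega$ so that $\theta_k\omega=|\theta_k|$. Then
$$\operatorname{Re}\sum_i\theta_iy_i\ \ge\ 3KA|\theta_k|-A\|\theta\|_1\ \ge\ 2A\|\theta\|_1.$$
By the separation theorem, the convex hull of the compact set $\mathcal V_\xi\cap\{|y|\le3KA\}$ contains $\{|y|\le2A\}$.

Put $p=|r|/A$. The point $u-r/p$ has norm at most $2A$, so it is the mean of a distribution on this compact set. Draw $u'$ from that distribution with probability $p$, and set $u'=u$ otherwise. This proves (5).

**Step 2: Halving the error.** Suppose that $F$ is continuous, $z$ is admissible, and
$$\|F\|_\infty\le\Gamma,\qquad\|z-\hat F\|\le s,\qquad 0<s\le1\le\Gamma.$$
We construct a continuous $F'$ and an admissible $z'$ with
$$\|F'-F\|_\infty\le C\Gamma s^{1/4},\qquad\|z'-\widehat{F'}\|\le s/2.\tag{6}$$

Put $r=z-\hat F$ and $A_\xi=|z_\xi|+|r_\xi|$, so that $\sum_\xi A_\xi^2\le C\Gamma^2$. The set $I=\{\xi:A_\xi>\sqrt{\Gamma s}\}$ has at most $C\Gamma/s$ elements. By Cauchy–Schwarz, the polynomial $R=\sum_{\xi\in I}r_\xi e_\xi$ satisfies $\|R\|_\infty\le C\sqrt{\Gamma s}$.

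Choose a finite set $I'$, disjoint from $I$, such that the part of $r$ outside $I\cup I'$ has norm at most $s/4$. For $\xi\in I'$, draw $z'_\xi$ independently by applying Step 1 to $(z_\xi,r_\xi)$. Elsewhere set $z'_\xi=z_\xi$. Then $z'$ is admissible.

For $\xi\in I'$, the vectors $\Delta_\xi=z'_\xi-\hat F[\xi]$ are independent and centered. By (5),
$$|\Delta_\xi|\le C\sqrt{\Gamma s},\qquad\sum_{\xi\in I'}\mathbb E|\Delta_\xi|^2\le C\sum_\xi A_\xi|r_\xi|\le C\Gamma s.$$

A sum of independent centered real variables, each bounded by $a$ and with total variance at most $a^2$, has sixth moment at most an absolute constant times $a^6$. This follows by expanding the sixth power. Apply it to the real and imaginary parts of each coordinate of $W=\sum_{\xi\in I'}\Delta_\xi e_\xi$, and integrate over the torus. We can then fix an outcome with
$$\int|W|^6\le C(\Gamma s)^3.$$

Truncate $W$ to the continuous function $\tilde W=W/\max\{1,|W|/\lambda\}$, where $\lambda=C'\Gamma^{3/4}s^{1/4}$. Then
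$$\int|W-\tilde W|^2\le\lambda^{-4}\int|W|^6\le\frac{Cs^2}{C'^4}.$$
For $C'$ large in terms of $K$, the Fourier coefficients of $W-\tilde W$ have norm at most $s/4$.

Set $F'=F+R+\tilde W$. The sequence $z'-\widehat{F'}$ is the sum of those coefficients and the part of $r$ outside $I\cup I'$, so its norm is at most $s/2$. Also $\|F'-F\|_\infty\le C\sqrt{\Gamma s}+\lambda$. This proves (6).

**Step 3: Iteration.** Start with $F=0$ and $\Gamma=s=1$. Let all coordinates of $z_\xi$ equal one $K$-th root of $\hat g[\xi]$, so that $z$ is admissible and $\|z\|=1$. Apply Step 2 repeatedly, with $s_i=2^{-i}$ and $\Gamma_{i+1}=\Gamma_i(1+C2^{-i/4})$.

The $\Gamma_i$ are bounded in terms of $K$. By (6), the functions converge uniformly to a continuous $F$ with $\|F\|_\infty\le C$. Each $\hat F[\xi]$ is a limit of points of the closed set $\mathcal V_\xi$, so $\hat F$ is admissible. ∎

## Appendix B: Proof of Proposition 7

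**Step 1: The subgroups.** Put $Q=n^{1/(d-1)}$, so that $Q^d\le1/h$. For $1\le i\le d$, let $Q_i$ be the smallest power of the $i$-th odd prime that is at least $Q$. The $Q_i$ are pairwise coprime and lie in $[Q,CQ]$. Their product $\Pi$ is at most $C/h$.

Let $T$ be the smallest odd multiple of $\Pi$ that is at least $1/h$, and put $L=Th$. Then $1\le L\le C$. In $\mathbb Z_T$, let $G_i$ be the subgroup generated by $\Pi/Q_i$. Its index is $\Pi/Q_i\in[n,Cn]$. Its order $R_i$ is odd and at most $C/(nh)$. The integers $\Pi/Q_i$ have no common prime factor, so $G_1+\dots+G_d=\mathbb Z_T$.

**Step 2: Quadratic phases.** For odd $R$ and $a$ coprime to $R$, define
$$\Phi_a(z)=R^{-1/2}\sum_{\xi\in\mathbb Z_R}e^{2\pi\mathrm i(a\xi^2+\xi z)/R},\qquad z\in\mathbb Z_R.$$
Expand $|\Phi_a(z)|^2$ and group the terms by the difference of the two summation variables. Since $2a$ is invertible modulo $R$, only the difference zero contributes. Hence $|\Phi_a|=1$.

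The measure with density $\Phi_a$ with respect to the uniform distribution has Fourier transform $R^{-1/2}e^{2\pi\mathrm ia\xi^2/R}$. If $s$ values of $a$ sum to zero, the convolution of the corresponding measures is therefore $R^{-s/2}\delta_0$, where $\delta_0$ is the unit point mass at zero.

Split the clients into $d$ groups of sizes $s_i\in\{2,3\}$. Give the clients of group $i$ the subgroup $G_i\cong\mathbb Z_{R_i}$ and the functions $(\Phi_1,\Phi_{-1})$ or $(\Phi_1,\Phi_1,\Phi_{-2})$. Multiply one client's function by $\pm1$. Lemma 4 then gives a scheme on $\mathbb Z_T$, with at most $Cn$ messages, whose error measure is
$$\tfrac12(\sigma\pm\rho\delta_0),\qquad\rho=2^{-K}\prod_iR_i^{-s_i/2}\ge c(nh)^{K/2}.\tag{7}$$

**Step 3: Real inputs.** Client $k$ computes its SDQ integer $a_k$ with step $h$ and dither $V_k$, but does not send it. The clients run the scheme of Step 2 on $a_k\bmod T$ with fresh seeds. From its output $y$, the server forms $hy+\sum_kV_k\bmod L$.

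The measure (7) is the same for all integer inputs, so the outcome of that scheme, meaning its error or its failure, is independent of the SDQ errors. A uniform multiple of $h$ plus an independent $U_h$ variable is uniform modulo $L$. We have thus realized the density $\frac12(1\pm\rho LP_h^{\mathrm{per}})$ on $\mathbb T_L$.

Apply Lemma 3(d) with $\nu=P_{h_0}$, which needs at most $2\gamma/h_0+2$ messages. Both $P_h$ and $P_{h_0}$ are supported in $[-1/8,1/8]$, and $L\ge1$. Hence $L(P_{h_0}*U_L)$ equals 1 on the support of $P_h$ and vanishes on the other $L\mathbb Z$-translates of that support. The resulting density is (2). ∎

## Appendix C: Proof of Theorem 10

Put $p=2/K\le1$ and assume $\hat f\in L^p$. We produce a small nonsmooth part of $f$ by Proposition 6, and the remainder by shifted layered quantizers.

**Step 1: Localization.** Choose real functions $\psi,\tilde\psi\in C_c^\infty(\mathbb R^m)$ such that $\psi=1$ near the ball of Definition 9 and $\tilde\psi=1$ on the support of $\psi$.

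Let $\nu$ be the convolution of $P_1$ with a smooth, compactly supported probability density. It is realizable by SDQ and Lemma 3(a). Take $\ell$ so large that:

- the support of $\tilde\psi$ lies in the interior of $\mathcal Q_\ell$;
- the function $\chi=\ell^m(\nu*U_\ell)$ equals 1 on that support and vanishes on its other $\ell\mathbb Z^m$-translates.

The function $\chi$ is smooth and compactly supported. Fix $a>0$ with $2a\ell^m\le1$ and $a\chi\le f/4$.

**Step 2: Isolating the nonsmooth part.** The function $(1-\psi)f$ is smooth and all its derivatives are integrable. Its transform decays faster than every power, so $\widehat{\psi f}\in L^p$. By Fubini's theorem, there is $\theta\in[0,1)^m$ for which the numbers
$$c_\xi=\ell^{-m}\,\widehat{\psi f}\big(2\pi(\xi+\theta)/\ell\big)$$
satisfy $\sum_\xi|c_\xi|^p<\infty$. In particular, they are absolutely summable. They are the Fourier coefficients of $e^{-2\pi\mathrm i\theta\cdot z/\ell}\psi(z)f(z)$ on $\mathcal Q_\ell$. With $\omega(z)=e^{2\pi\mathrm i\theta\cdot z/\ell}\tilde\psi(z)$, we obtain
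$$\psi f=\omega\sum_\xi c_\xi e_\xi\qquad\text{on }\mathbb R^m.$$

Define
$$u=\operatorname{Re}\Big(\omega\sum_{\|\xi\|_2>D}c_\xi e_\xi\Big).$$
Since $|x+y|^p\le|x|^p+|y|^p$,
$$\sum_\xi\big|\widehat{u^{\mathrm{per}}}[\xi]\big|^p\le2\Big(\sum_\xi\big|\widehat{\omega^{\mathrm{per}}}[\xi]\big|^p\Big)\sum_{\|\xi\|_2>D}|c_\xi|^p.$$
The first sum on the right is finite because $\omega$ is smooth. As $D\to\infty$, both the right side and $\|u\|_\infty$ tend to zero. Fix $D$ so that $|u|\le f/4$ and $v=u^{\mathrm{per}}/a$ satisfies the hypothesis of Proposition 6.

By that proposition and Lemma 3(d), the density $\ell^{-m}\chi(1+v)/2$ is realizable. Multiplying by $2a\ell^m$ shows that $a\chi+u$ is realizable.

**Step 3: The remainder.** Let $g=f-u-a\chi$. Then $g\ge f/2$, and
$$g=(1-\psi)f+\operatorname{Re}\Big(\omega\sum_{\|\xi\|_2\le D}c_\xi e_\xi\Big)-a\chi$$
is smooth. It equals $f$ outside a compact set, so each ratio $\partial^\beta g/g$ is bounded on $\mathbb R^m$. For sufficiently small $b'>0$, it follows that
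$$w:=\prod_{i=1}^m(1-b'^2\partial_i^2)^K\,g\ \ge\ 0.$$
Its transform is $\hat g(t)\prod_i(1+b'^2t_i^2)^K$. Hence $|w|=|g|$ and $g=w*(\mathrm{Lap}_{b'}^{\otimes m})^{*K}$.

The density $(\mathrm{Lap}_{b'}^{\otimes m})^{*K}$ is realizable by using a shifted layered quantizer for each client and coordinate. By Lemma 3(a), so is $g/|g|$. Since $|g|=1-|a\chi+u|$, Lemma 3(c) realizes $(a\chi+u)+g=f$. This has mass 1, so the scheme never fails. ∎

## Appendix D: Proof of Theorem 12

The case $K\le3$ follows from Corollary 11. Let $K\ge4$. Rescale so that $b=1$, and put $f=\mathrm{Lap}_1$ and $\kappa=1-4/K$.

**Step 1: The lower bound.** For $1\le t\le(8\eta)^{-1/2}$, we have $\hat f(t)\ge1/(2t^2)\ge4\eta$. Hence $\hat f(t)-2\eta\ge1/(4t^2)$, and Theorem 8 gives
$$N_K(f,\eta)\ge c\gamma\int_1^{(8\eta)^{-1/2}}t^{-4/K}dt.$$
This is $\Omega(\log(1/\eta))$ for $K=4$ and $\Omega(\eta^{-\kappa/2})$ for $K\ge5$. It remains to attain these orders.

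**Step 2: Decomposing the Laplace density by scale.** Let $h_0\le1/(4K)$ be a constant, to be chosen in Step 4. Put
$$h_j=2^{-j}h_0,\qquad\lambda_j=\Big(\frac{h_j/2}{\sinh(h_j/2)}\Big)^K.$$
The inequality $\sinh x\le xe^{x^2/6}$ for $x\ge0$ gives $1-\lambda_j\le Kh_j^2/24$. In particular, $\lambda_0\ge1/2$.

**Lemma 13.** For $j\ge1$ there are functions $w_j\ge0$, supported in $[-Kh_j/2,Kh_j/2]$ and of mass at most $Kh_j^2$, such that for every $J$,
$$\lambda_0\,f*P_{h_0}+\sum_{j=1}^Jw_j*P_{h_j}\ =\ \lambda_J\,f*P_{h_J}\ \le\ f.\tag{8}$$

*Proof.* Let $\beta_j$ be the law of a sum of $K$ independent variables, each uniform on $\{\pm h_j/2\}$. The two-scale relation for B-splines reads $P_{h_{j-1}}=P_{h_j}*\beta_j$. Also $\lambda_j/\lambda_{j-1}=\cosh^K(h_j/2)$.

Since $2f(z)=\min\{e^z,e^{-z}\}$, we have
$$f*\beta_j\le\cosh^K(h_j/2)\,f,$$
with equality for $|z|\ge Kh_j/2$. Thus $w_j=\lambda_jf-\lambda_{j-1}f*\beta_j$ is nonnegative and has the stated support. Its mass is $\lambda_j-\lambda_{j-1}\le Kh_j^2$.

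The equality in (8) follows by telescoping. Its two sides increase with $J$ and converge pointwise to $f$, which gives the inequality. ∎

**Step 3: Absorbing the background.** Call a function $u\ge0$ *$N$-affordable* if $u+P_{h_0}*\phi$ is $N$-realizable for some function $\phi$ with $0\le\phi\le\lambda_0f$. By Lemma 3(b),
$$u_j\text{ is $N$-affordable for all }j,\quad\sum_jq_j\le1\quad\Longrightarrow\quad\sum_jq_j^Ku_j\text{ is $N$-affordable}.\tag{9}$$

Let $J\ge1$ be the least integer with $Kh_J^2/24\le\eta$, and put
$$E_J=\sum_{j=1}^Jw_j*P_{h_j}.$$
Suppose that $E_J$ is $N$-affordable, with associated function $\phi$. The function
$$w=\lambda_0f-\phi+(1-\lambda_J)f$$
is nonnegative and has mass $1-|E_J|-|\phi|$. Apply Lemma 3(c), using SDQ with step $h_0$ and added noise $w/|w|$ as the second scheme. By (8), we obtain a scheme with $O(N)$ messages and error density
$$f*\big(\lambda_JP_{h_J}+(1-\lambda_J)P_{h_0}\big).$$

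This density has the form stated in the theorem. Both it and $f$ dominate $\lambda_Jf*P_{h_J}$, so their total variation distance is at most $1-\lambda_J\le\eta$.

Since $h_J=\Theta(\sqrt\eta)$ and $J=\Theta(\log(1/\eta))$, it suffices to show that $E_J$ is $O(h_J^{-\kappa})$-affordable for $K\ge5$ and $O(J)$-affordable for $K=4$.

**Step 4: One scale.** Fix $\Lambda$, depending only on $K$, such that $L+1\le\Lambda$ in every application of Proposition 7. Put $c_0=e^{-\Lambda}/4$. Every function supported in $[-\Lambda,\Lambda]$ with values in $[0,c_0]$ is at most $\lambda_0f$.

For $q_j\in[1/(4j^2),1]$, define
$$n_j=C_1h_j^{-\kappa}q_j^{-2}.$$
Here $C_1\ge1$ depends only on $K$. We choose it so that, with the constant $c$ of Proposition 7,
$$c\,(n_jh_j)^{K/2}=c\,C_1^{K/2}h_j^2q_j^{-K}\ \ge\ \frac{Kh_j^2}{c_0q_j^K}.\tag{10}$$

The condition $n_j\le h_j^{-(1-1/d)}$ of that proposition holds provided that
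$$16C_1j^4\le(2^j/h_0)^{4/K-1/d}.$$
The exponent is positive because $d>K/4$. We now fix $h_0$, depending only on $K$, so that this inequality holds for all $j\ge1$.

Apply Proposition 7 with $(h,n)=(h_j,n_j)$. By (10), $|w_j|/(\rho q_j^K)\le c_0<1/2$. We may therefore convolve $\nu_+$ with $2w_j/(\rho q_j^K)$. This realizes
$$q_j^{-K}\,w_j*P_{h_j}+P_{h_0}*\phi_j,\qquad\phi_j=\frac{U_L*w_j}{\rho q_j^K}.$$
The function $\phi_j$ is supported in $[-\Lambda,\Lambda]$ and is at most $c_0$. Hence
$$q_j^{-K}\,w_j*P_{h_j}\ \text{ is }\ O(h_j^{-\kappa}q_j^{-2})\text{-affordable}.\tag{11}$$

**Step 5: Five or more clients.** For $1\le j\le J$, take
$$q_j=\frac1{4\min\{j,\,J+1-j\}^2}.$$
Then $\sum_jq_j\le\pi^2/12<1$. Since $\kappa>0$,
$$h_j^{-\kappa}q_j^{-2}\le16\,h_J^{-\kappa}\,2^{-\kappa(J-j)}(J+1-j)^4=O(h_J^{-\kappa})$$
uniformly in $j$. By (9) and (11), $E_J$ is $O(h_J^{-\kappa})$-affordable, as required.

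**Step 6: Four clients.** Now $\kappa=0$, and we produce all the fine scales in a single subroutine. Let $I\ge1$ be the least integer with $h_I\le c_2/J^2$, where $c_2>0$ is a small constant chosen below. Write $h=h_I$. For large $J$, we have $h=\Theta(J^{-2})$, $I=O(\log J)$ and $I<J$. Define
$$u=\sum_{j=I+1}^Jw_j*P_{h_j}=f*\big(\lambda_JP_{h_J}-\lambda_IP_h\big).$$

This function is continuous, is supported in $[-2h,2h]$, and has mass at most $Ch^2$. From $|\hat U_s(t)|\le\min\{1,2/(s|t|)\}$, we get
$$|\hat u(t)|\le2t^{-2}\min\big\{1,\,(2/(h_J|t|))^4\big\}.$$
Put $\ell=10h$. The Fourier coefficients of $\ell u^{\mathrm{per}}$ on $\mathbb T_\ell$ are $\hat u(2\pi\xi/\ell)$, and
$$\sum_{\xi\in\mathbb Z}|\hat u(2\pi\xi/\ell)|^{1/2}\le Ch+Ch\sum_{\xi\ge1}\frac1\xi\min\Big\{1,\frac{4^J}{\xi^2}\Big\}\le ChJ.$$
Let $v=c_3(hJ)^{-2}\ell u^{\mathrm{per}}$, where $c_3>0$ is a sufficiently small absolute constant. By Proposition 6, both $(1+v)/2$ and $(1-v)/2$ are $4$-realizable.

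Next apply Proposition 7 with $n=h^{-1/2}=O(J)$, which is allowed because $d=2$. It gives $\rho\ge ch$. By Lemma 3(d), the two densities
$$\tfrac14\big(P_{h_0}*U_L*U_\ell\pm\rho\,P_h*U_\ell\big)(1\pm v),$$
with matching signs, are $O(J)$-realizable. Combine them by Lemma 3(b), selecting each with probability $1/2$. The terms that are odd in the sign cancel, leaving
$$\tfrac1{32}\big(P_{h_0}*U_L*U_\ell+\rho\,(P_h*U_\ell)\,v\big).$$

The function $\ell(P_h*U_\ell)$ equals 1 on $[-3h,3h]$ and vanishes outside $[-7h,7h]$. The nonzero $\ell\mathbb Z$-translates of $u$ vanish on $(-8h,8h)$. The last density therefore equals
$$\tfrac1{32}\big(P_{h_0}*U_L*U_\ell+r\,u\big),\qquad r=\frac{c_3\rho}{(hJ)^2}\ge\frac{c}{hJ^2}\ge\frac c{c_2}.$$

Choose $c_2$ so that $r\ge\max\{512,\,16/c_0\}$, and multiply this density by $512/r$. This realizes $16u+P_{h_0}*\phi$ with $\phi=(16/r)\,U_L*U_\ell$. The function $\phi$ is supported in $[-\Lambda,\Lambda]$ and is at most $c_0$. Thus $16u$ is $O(J)$-affordable.

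For $j\le I$, take $q_j=1/(4j^2)$. By (11), each $q_j^{-4}w_j*P_{h_j}$ is affordable with $O(I^4)=O(J)$ messages. Apply (9) to these functions with probabilities $q_j$, and to $16u$ with probability $1/2$. The probabilities sum to at most $\pi^2/24+1/2<1$. Hence
$$E_J=\sum_{j\le I}w_j*P_{h_j}+u$$
is $O(J)$-affordable. By Step 3, this proves the theorem. ∎
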